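\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title[Recovering the Kernel of a Pfaffian Point Process]{Universality and Hardness of Recovering the Kernel of a Pfaffian Point Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
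We consider the Pfaffian form of the principal minor assignment problem: given a Pfaffian point process on a finite set, describe its kernels and find one of them. For determinantal processes, a classification and an efficient algorithm were recently found. We show that the Pfaffian problem is of a different nature, even for processes with exactly three points. For every affine variety $X$ defined over $\Q$, we construct such a process whose complex kernels, up to gauge equivalence, form a Zariski open subset of $X\times\C$ that projects onto $X$. It follows that deciding whether an explicitly listed distribution on triples has a real kernel is complete for the existential theory of the reals. Computing a kernel exactly is NP-hard when one is promised to exist, and remains so under randomized reductions when it is also unique up to gauge. In addition, we show that the set of Pfaffian processes need not be closed, and that a kernel can fail to be identifiable when all of its off-diagonal submatrices have full rank.
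\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns the inverse problem for Pfaffian point processes. Let $V$ be a set of $N$ items, and let $K$ be a $2N\times 2N$ skew-symmetric matrix with two rows and two columns for each item. A random set $Y\subseteq V$ is a Pfaffian point process with kernel $K$ if $P(S\subseteq Y)=\Pf(K_S)$ for every $S\subseteq V$, where $K_S$ consists of the rows and columns that belong to $S$. These processes describe the orthogonal and symplectic ensembles of random matrix theory and dimers on non-bipartite planar graphs \cite{Borodin,BR}, as well as measurements of free fermions \cite{BFF}. They include all determinantal point processes (DPPs), symmetric or not.

For DPPs, passing from the distribution back to the kernel is the \textit{principal minor assignment problem}, and much is now known about it. Loewy \cite{Loewy} proved that an irreducible matrix is determined by its principal minors, up to diagonal similarity and transposition, unless its indices split into two sets of size at least two for which both off-diagonal submatrices have rank one. Building on work of Al Ahmadieh \cite{Ahmadieh}, Chatterjee, Ghosh, Gurjar, and Raj \cite{CGGR} showed that one further operation, a partial transposition along such a split, accounts for all remaining coincidences between irreducible matrices. Lin and Sturmfels \cite{LS} proved that the lists of principal minors of complex matrices form a closed set. Polynomial-time recovery was achieved for symmetric matrices in \cite{RKT,UBMR}, and for generic magnitude-symmetric matrices ($|K_{i,j}|=|K_{j,i}|$) by Brunel \cite{Brunel} in the dense case and by Brunel and Urschel \cite{BU} for every sparsity pattern. Most recently, Aravind et al.\ \cite{ACGGRS} removed all assumptions on the matrix. Given the ability to evaluate the generating polynomial of the principal minors, their randomized algorithm finds a solution using polynomially many field operations and square roots.

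Far less is known for Pfaffian processes. Borodin and Rains \cite[Section 4]{BR} studied the variety that they form, and observed that a generic process on four items has a one-parameter family of inequivalent kernels. Skew-symmetric matrices are magnitude-symmetric, and their recovery from \emph{all} principal minors is treated in \cite{BC,BU} under non-degeneracy assumptions. A Pfaffian process, however, only reveals submatrices indexed by unions of prescribed pairs, and these results do not apply. We know of no earlier classification or complexity result in this setting. Since algorithms for determinants often extend to Pfaffians, as in the passage from linear matroid intersection to linear matroid parity, one might expect the same here. We show that this expectation is wrong.

\subsection{Our contributions}

We ask, for Pfaffian processes, the questions that motivate \cite{BU}: whether a kernel exists, which kernels give the same process, and how to find one. Our main results hold for \emph{three-point processes}, by which we mean random sets with $|Y|=3$ and rational probabilities. Such a process can be listed in full, so the results do not depend on a query model.

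In Section \ref{sec:spinors} we state the problems formally and compute the information carried by sets of size two and three. In Section \ref{sec:linkages} we study systems of cross-ratio constraints on the projective line, and show that they can encode any polynomial equations. In Section \ref{sec:identify} we attach a three-point process to each such system and determine \emph{all} of its kernels. This gives our main result (Theorem \ref{thm:universal}): for every affine variety $X$ over $\Q$, there is a three-point process whose complex kernels, up to the natural gauge equivalence, form an open subset of $X\times \C$ that projects onto $X$. The set of kernels of a process is therefore as complicated as an arbitrary variety. We also show that no lower bound on the ranks of off-diagonal submatrices forces uniqueness (Theorem \ref{thm:rank}), so the direct analogue of Loewy's theorem is false.

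In Section \ref{sec:hard} we prove that, for every subfield $\F\subseteq\C$, deciding whether a three-point process has a kernel over $\F$ is polynomial-time equivalent to deciding whether a polynomial system has a solution over $\F$. We also prove that finding a kernel is NP-hard when one is known to exist (Theorem \ref{thm:hard}). Hence, unless $\mathrm{NP}=\mathrm{RP}$, the algorithm of \cite{ACGGRS} has no polynomial-time extension to Pfaffians. The number three cannot be lowered, since every process with at most two points has a kernel (Proposition \ref{prop:two}). Finally, Example \ref{ex:closed} shows that the closedness theorem of \cite{LS} fails as well. Our hardness results concern exact recovery in the worst case; we make no claim about approximate recovery or generic kernels.

The construction was suggested by the role of four-cycles in \cite{BU}. A principal minor of order four reveals only the sum of three four-cycles, and \cite[Condition 1]{BU} is there to ensure that this sum determines each term. For a Pfaffian kernel, the corresponding sum leaves a continuous parameter free. In our processes this parameter appears as a cross-ratio, and further items impose equations among the cross-ratios of different quadruples. The last step, from cross-ratios to arbitrary equations, is a variant of the von Staudt constructions behind the universality theorems of Mn\"ev \cite{Mnev} and Kapovich and Millson \cite{KM}.

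\subsection{Notation and Definitions}

We write $[n]=\{1,\dots,n\}$ and $y^S=\prod_{i\in S}y_i$. The two rows and columns of item $i$ are called $a_i$ and $b_i$, and are listed consecutively. The \emph{principal Pfaffians} of $K$ are $\Delta_S(K)=\Pf(K_S)$, with $\Delta_\emptyset=1$. We denote by $K_{S,S'}$ the submatrix with the rows of $S$ and the columns of $S'$, and call $K_{S,V\setminus S}$ an \emph{off-diagonal submatrix}. Let $J_0=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $J=\bigoplus_{i\in V}J_0$.

A \emph{gauge transformation} is a map $K\mapsto DKD^T$, where $D$ is block diagonal with one block in $SL_2(\C)$ for each item. It preserves all principal Pfaffians, and plays the role of diagonal similarity. Its orbits are called \emph{gauge classes}. For a random set $Y\subseteq V$, let $\cK(Y)$ be the affine variety of its complex kernels, and let
$$g_Y(y)=\sum_{S\subseteq V}P(Y=S)\,y^S.$$
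We identify a nonzero vector of $\C^2$ with the point of $\PP^1=\C\cup\{\infty\}$ that it spans. Given vectors $p_i\in\C^2$, we write $[ij]=\det(p_i,p_j)$.

\section{Principal Pfaffians and Pure Spinors}\label{sec:spinors}

The following three problems are the subject of this work.
\begin{enumerate}[\quad(P1)]
\item Given $Y$ and a field $\F\subseteq\C$, does $Y$ have a kernel with entries in $\F$?
\item Given $Y$, what are the gauge classes in $\cK(Y)$?
\item Given $Y$ and the promise that it has a kernel, find one.
\end{enumerate}
We first rewrite them in terms of the probabilities $P(Y=S)$, most of which vanish for a three-point process.

Let $\Lambda$ be the complex exterior algebra on the generators $a_i,b_i$, $i\in V$, with products written by juxtaposition. For $\psi\in\Lambda$, let $\psi_S$ be the coefficient of $\prod_{i\in S}a_ib_i$, and put
$$f_\psi(y)=\sum_{S\subseteq V}\psi_S\,y^S.$$
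Gauge transformations act on $\Lambda$ through the planes $\operatorname{span}(a_i,b_i)$, and leave $f_\psi$ unchanged. If $\omega_K$ is the two-form with matrix $K$, then $(e^{\omega_K})_S=\Delta_S(K)$.

A nonzero $\psi\in\Lambda$ is an (even) \emph{pure spinor} if
\begin{equation}\label{eqn:pure}
\psi=c\,\eta_1\cdots\eta_r\,e^{\omega}
\end{equation}
for a scalar $c$, an even number $r$ of one-forms $\eta_s$, and a two-form $\omega$. We call $r$, the lowest degree that occurs in $\psi$, its \emph{order}. Let $\mathcal{O}$ be the $4N$-dimensional space of operators spanned by multiplication by the generators and by the contractions $\partial_{a_i},\partial_{b_i}$. A nonzero even element is pure if and only if its annihilator in $\mathcal{O}$ has dimension $2N$ \cite[Chapter III]{Chevalley}.

Consider the operator $\tau_i(t)=1+t\,\partial_{b_i}\partial_{a_i}$, whose inverse is $\tau_i(-t)$. It commutes with gauge transformations, with contractions, and with the generators of other items, and
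\begin{equation}\label{eqn:conj}
\tau_i(t)\,(ua_i+vb_i)\,\tau_i(-t)=ua_i+vb_i+t\,(u\partial_{b_i}-v\partial_{a_i}).
\end{equation}
Therefore $\tau(t)=\prod_i\tau_i(t_i)$, $t\in\C^V$, normalizes $\mathcal{O}$ and preserves purity. Comparing coefficients shows that it acts on polynomials by translation:
$$f_{\tau(t)\psi}(y)=f_\psi(y+t).$$

\begin{lemma}\label{lm:dictionary}
The map $K\mapsto\psi_K=\tau(-\mathbf 1)e^{\omega_K}$ is a bijection from $\cK(Y)$ to the set of pure spinors $\psi$ with $f_\psi=g_Y$. This map and its inverse are polynomial with integer coefficients, and commute with gauge transformations. Furthermore, $(J-K)x=0$ if and only if the one-form with coefficient vector $Jx$ annihilates $\psi_K$.
\end{lemma}

\begin{proof}
We have $g_Y(y+\mathbf 1)=\sum_SP(S\subseteq Y)y^S$, so $K\in\cK(Y)$ if and only if $f_{\psi_K}=g_Y$. Conversely, if $\psi$ is pure and $f_\psi=g_Y$, then $\tau(\mathbf 1)\psi$ is pure with constant term $g_Y(\mathbf 1)=1$, and so it is the exponential of its component of degree two.

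For the last claim, let $\ell$ be the one-form with coefficient vector $Jx$. By Equation (\ref{eqn:conj}), $\tau(\mathbf 1)\ell\tau(-\mathbf 1)$ is the sum of $\ell$ and contraction with $x$. This operator multiplies the invertible element $e^{\omega_K}$ by the one-form with coefficient vector $Jx-Kx$.
\end{proof}

Since purity is preserved by scaling, we may replace $g_Y$ by any positive rational multiple. The spinors of interest to us have the form
\begin{equation}\label{eqn:normal}
\psi=\eta\,e^{\omega},\qquad \eta=\eta_1\eta_2=\sum_{i<j}[ij]\,b_ib_j,\qquad (\eta_1,\eta_2)=\sum_{i}p_i\,b_i,
\end{equation}
for some vectors $p_i\in\C^2$. Let $Q(\psi)$ be the symmetric matrix with zero diagonal and off-diagonal entries $\psi_{\{i,j\}}$.

\begin{lemma}\label{lm:order}
Let $\psi$ be a pure spinor.
\begin{enumerate}[(i)]
\item If $\psi$ has order at least four, then $\rank Q(\psi)\le 6$.
\item If $f_\psi$ has no constant or linear terms and $\rank Q(\psi)>6$, then $\psi$ is gauge equivalent to a spinor of the form (\ref{eqn:normal}).
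\end{enumerate}
\end{lemma}

\begin{proof}
Write $\psi$ as in Equation (\ref{eqn:pure}), and let $u_i,v_i\in\C^r$ be the coefficients of $a_i,b_i$ in $(\eta_1,\dots,\eta_r)$. If $r>4$, then $Q(\psi)=0$. If $r=4$, then the $(i,j)$ entry of $Q(\psi)$ is $c\det(u_i,v_i,u_j,v_j)$, which is a bilinear form in the vectors $u_i\wedge v_i$ and $u_j\wedge v_j$ of a six-dimensional space. This proves (i).

In (ii) we must have $r=2$, and $c\det(u_i,v_i)=\psi_{\{i\}}=0$ for each $i$. A gauge transformation then makes $u_i=0$, and $c$ can be absorbed into $\eta_1$.
\end{proof}

Next, we compute the low-order coefficients of the spinor (\ref{eqn:normal}). Write
$$\omega=\sum_{i<j}\gamma_{ij}\,a_ia_j+\sum_l\mu_l\,a_l+\theta,$$
where $\gamma_{ji}=-\gamma_{ij}$, and the one-forms $\mu_l$ and the two-form $\theta$ involve only the $b$'s. For a one-form $\nu$ in the $b$'s, let $\langle\nu\rangle_{ijl}$ be the coefficient of $b_ib_jb_l$ in $\eta\nu$. Only terms with equally many $a$'s and $b$'s contribute to $f_\psi$, and so
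\begin{align}
\psi_{\{i,j\}}&=-[ij]\,\gamma_{ij},\label{eqn:two}\\
\psi_{\{i,j,l\}}&=\gamma_{ij}\langle\mu_l\rangle_{ijl}+\gamma_{jl}\langle\mu_i\rangle_{ijl}+\gamma_{li}\langle\mu_j\rangle_{ijl}.\label{eqn:three}
\end{align}
We write $\equiv$ for congruence modulo the ideal generated by $\eta_1$ and $\eta_2$. Replacing $\omega$ by a congruent form does not change $\psi$.

\begin{lemma}\label{lm:relation}
Let $\nu$ be a one-form in the $b$'s, let $l$ be an item, and let $I$ be a nonempty set of items with $[il]\ne0$ for all $i\in I$. Then ``$\,i=j$ or $\langle\nu\rangle_{ijl}=0$'' is an equivalence relation on $I$. If it has only one class, then $\nu$ is congruent to a form that involves no $b_i$ with $i\in I\cup\{l\}$.
\end{lemma}

\begin{proof}
As $p_l\neq0$, we may replace $\nu$ by a congruent form $\sum_i\nu_ib_i$ with $\nu_l=0$. Then
$$\langle\nu\rangle_{ijl}=\nu_i[jl]+\nu_j[li]=[il][jl]\left(\frac{\nu_i}{[il]}-\frac{\nu_j}{[jl]}\right),$$
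which proves the first claim. If $\nu_i/[il]=t$ for all $i\in I$, subtract $t\sum_i[il]b_i\equiv0$.
\end{proof}

Equation (\ref{eqn:two}) already shows where the freedom in a kernel comes from.

\begin{proposition}\label{prop:two}
Every random set $Y$ with $|Y|\le2$ has a real kernel.
\end{proposition}

\begin{proof}
By adding two dummy items, and deleting them from the kernel afterwards, we may assume that $|Y|=2$. Choose any pairwise independent $p_i\in\R^2$, and take $\gamma_{ij}=-P(Y=\{i,j\})/[ij]$, $\mu_l=0$, and $\theta=0$. Every term of $\psi$ contains exactly two $b$'s, so $f_\psi=g_Y$ by Equation (\ref{eqn:two}).
\end{proof}

In this proof, the points $p_i\in\PP^1$ can be chosen at will. We will use a third element of $Y$ to constrain them.

\section{Properties of Projective Linkages}\label{sec:linkages}

A \emph{linkage} consists of a set $[n]$ of $n\ge14$ \emph{points}, a collection of subsets $T\subseteq[n]$ called \emph{blocks}, and an injective map $c^T:T\to\Q\cup\{\infty\}$ for each block, called its \emph{model}. We require that
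\begin{equation}\label{eqn:blocks}
5\le|T|\le n-2\quad\text{and}\quad|T\setminus T'|\ge2\qquad\text{for all distinct blocks }T,T'.
\end{equation}
A \emph{realization} is an injective map $p:[n]\to\PP^1$ such that each restriction $p|_T$ is the image of $c^T$ under a projective transformation. Let $\cR$ be the set of realizations with $(p_1,p_2,p_3)=(\infty,0,1)$. It is a locally closed subset of $\C^{n-3}$, and contains one representative of each projective equivalence class of realizations.

Let $\cL$ consist of the blocks together with all three-element subsets of $[n]$. We call its elements \emph{labels}. For a label $T$ and distinct $i,j\in T$, define the positive rational weight
$$q^T_{ij}=\begin{cases}\det(c^T_i,c^T_j)^2&\text{if $T$ is a block,}\\ 1&\text{if $|T|=3$,}\end{cases}$$
where $c\in\Q$ is represented by the vector $(c,1)$, and $\infty$ by $(1,0)$. All other $q^T_{ij}$ are zero.

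The matrices $q^T$ with $|T|=3$ span the symmetric matrices with zero diagonal. Indeed, suppose that a function $\phi$ on pairs sums to zero on every triangle. The four triangles in $\{i,j,l,m\}$ give $\phi_{ij}=\phi_{lm}$. Since $n\ge5$, it follows that $\phi$ is constant, and hence zero.

Given pairwise independent vectors $p_1,\dots,p_n\in\C^2$, let
$$\gamma^T=\sum_{i<j}\frac{q^T_{ij}}{[ij]}\,a_ia_j.$$
By the previous paragraph, these forms span all two-forms in $a_1,\dots,a_n$. If $\gamma^T$ is \emph{decomposable}, i.e., a product of two one-forms, we denote by $\Pi_T$ the plane spanned by its factors.

\begin{lemma}\label{lm:planes}
The forms $\gamma^T$, $T\in\cL$, are all decomposable if and only if $p$ is a realization. In that case, $\Pi_T\cap\Pi_{T'}=0$ for all distinct labels $T,T'$.
\end{lemma}

\begin{proof}
A two-form is decomposable if and only if its $4\times4$ principal submatrices have Pfaffian zero. This is automatic when $|T|=3$. Consider four points of a block, say $1,2,3,4$. Put $A=[12][34]$ and $B=-[13][24]$, so that $[14][23]=-(A+B)$, and let $A_0,B_0$ be the same quantities for $c^T$. The Pfaffian in question is
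$$\frac{A_0^2}{A}+\frac{B_0^2}{B}-\frac{(A_0+B_0)^2}{A+B}=\frac{(A_0B-B_0A)^2}{AB(A+B)}.$$
It vanishes exactly when the four points have the same cross-ratio under $p$ and $c^T$. This proves the first claim.

The coefficient of $a_ia_j$ in $\gamma^T$ is nonzero for all distinct $i,j\in T$. Thus, a nonzero element of $\Pi_T$ is supported in $T$ and has at most one zero coefficient there. This proves the second claim when $|T\setminus T'|\ge2$ or $|T'\setminus T|\ge2$. By (\ref{eqn:blocks}), the only other case is $T=\{i,j,l\}$, $T'=\{i,j,m\}$. A common nonzero element would then be proportional to both $a_i/[il]+a_j/[jl]$ and $a_i/[im]+a_j/[jm]$. This is impossible, as $[il][jm]-[im][jl]=[ij][lm]\ne0$.
\end{proof}

We now encode polynomial equations by linkages. The points of a realization must be distinct, so we represent numbers by small displacements from distinct positions. Scaling a solution down and obtaining squares from reciprocals are devices also used in \cite{AAM}. By introducing new variables for intermediate results, any system of integer polynomial equations can be replaced, in polynomial time, by one of degree at most two with an isomorphic solution set.

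\begin{proposition}\label{prop:linkage}
Let $X\subseteq\C^d$ be defined by integer polynomials of degree at most two. One can construct in polynomial time a linkage for which $\cR$ is isomorphic over $\Q$ to a Zariski open set $U\subseteq X\times\C$ that omits only finitely many points of each line $\{x\}\times\C$, $x\in X$. If the polynomials include $x_r^2-x_r$ for every $r\in[d]$, one can also construct a linkage with $\cR\cong X$.
\end{proposition}

\begin{proof}
We give each point $i$ a \emph{rest position} $c_i\in\Q\cup\{\infty\}$, and take the model of each block to be the restriction of $c$. One block $T_0$ initially consists of fourteen points with rest positions $\infty,0,1,\dots,12$. Its members, including those added later, are called \emph{anchors}. Every $p\in\cR$ keeps the anchors at rest. For any other point, we call $p_i-c_i$ its \emph{signal}.

We add $d+1$ \emph{inputs}, with rest positions $12,13,\dots,12+d$ and signals $\xi_0,\dots,\xi_d$. The first input has the same rest position as an anchor, and so $\xi_0\ne0$ in every realization. All points created below receive rest positions that have not been used before.

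A \emph{gate} is a block made of three existing points and three new points that are not anchors. One new point is the \emph{output}, and the other two are placed in no further block. A projective transformation is determined by three points. Hence, the new signals are rational functions of the old ones, which are defined and equal to zero when the old signals are zero. Given a point with rest position $c$ and signal $s$, we use three kinds of gates.
\begin{enumerate}[(a)]
\item Let $\lambda\in\Q\setminus\{0,1\}$. Use the given point, the anchor $\infty$, and a new anchor $\kappa$. The transformation is affine, so an output at $\lambda c+(1-\lambda)\kappa$ has signal $\lambda s$. Two such gates copy a signal to almost any rest position.
\item Use the given point, the anchor $\infty$, and a second point with rest position $c'$ and signal $s'$. An output at $(c+c')/2$ has signal $(s+s')/2$. If this position is occupied, first copy $s'$ elsewhere.
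\item Use the given point and two new anchors $c-1\pm\rho$. A transformation that fixes both anchors commutes with the involution $u\mapsto c-1+\rho^2/(u-c+1)$, which has the same fixed points. So an output at $c-1+\rho^2$ has signal $-\rho^2h(s)$, where $h(s)=s/(1+s)$.
\end{enumerate}
These gates produce rational linear combinations of signals. They also produce squares, and therefore products, because
$$s^2=h\Big(-\tfrac12\big(h(s)+h(-s)\big)\Big).$$
For each defining polynomial $F\neq0$, we build an output with signal
$$\widehat F(\xi)=\xi_0^2\,F(\xi_1/\xi_0,\dots,\xi_d/\xi_0),$$
and at the end we add these outputs to $T_0$. We include at least one gate, so that (\ref{eqn:blocks}) holds. Each free choice (of a rest position or of $\rho$) excludes $O(n)$ values, and we take the least admissible positive integer. The construction then takes polynomial time.

Let $O\subseteq\C^{d+1}$ be the Zariski open set of input signals for which the gates, applied in order, place all points at distinct positions. These positions are regular functions on $O$, so $\cR$ is isomorphic to the subset of $O$ on which every $\widehat F$ vanishes. Writing $\xi=\varepsilon\,(1,x)$ identifies this subset with an open set $U$ of pairs $(x,\varepsilon)\in X\times\C$. For fixed $x$ and small $\varepsilon\ne0$, every point is close to its rest position, and the two points with rest position $12$ differ by $\varepsilon$. So $U$ meets $\{x\}\times\C$, and therefore contains all but finitely many of its points.

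For the last claim, each signal is a rational function of bounded degree in at most two earlier signals, with coefficients of polynomial bit size. We can therefore compute an integer $L$ of polynomial bit size with two properties: distinct finite rest positions differ by at least $3/L$, and a gate whose incoming signals have modulus at most $\sigma\le1/L$ produces signals of modulus at most $L\sigma$. For $\varepsilon_0=L^{-n}$, we then have $\varepsilon_0(1,x)\in O$ for all $x\in\{0,1\}^d$. Adding the first input to $T_0$, with model position $12+\varepsilon_0$, forces $\varepsilon=\varepsilon_0$ and gives $\cR\cong X$.
\end{proof}

\section{Identifying the Kernels of a Pfaffian Process}\label{sec:identify}

\subsection{The Process of a Linkage}

Fix a linkage. Its \emph{process} is the three-point process $Y$ on $V=[n]\sqcup\cL$ that takes the value $\{i,j,T\}$ with probability proportional to $q^T_{ij}$. We use variables $y_i$ for points and $w_T$ for labels, so that $g_Y$ is proportional to
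$$g(y,w)=\sum_{T\in\cL}w_T\sum_{i<j}q^T_{ij}\,y_iy_j.$$
Let $p$ be a realization, represented by vectors $p_i\in\C^2$. By Lemma \ref{lm:planes}, we can factor $\gamma^T=\alpha_T\beta_T$ and define
\begin{equation}\label{eqn:standard}
\psi^p=\eta\,\exp\Big(\sum_{T\in\cL}a_T\alpha_T+b_T\beta_T\Big),\qquad\eta=\sum_{1\le i<j\le n}[ij]\,b_ib_j.
\end{equation}
For $S\subseteq\cL$, the terms of $\psi^p$ whose label generators are exactly $\prod_{T\in S}a_Tb_T$ have total coefficient $\eta\prod_{T\in S}(-\gamma^T)$. This contains two $b$'s and $2|S|$ $a$'s, so it contributes to $f_{\psi^p}$ only if $|S|=1$. As in Equation (\ref{eqn:two}), we obtain $f_{\psi^p}=g$.

The gauge class of $\psi^p$ depends only on the projective class of $p$. Indeed, refactoring $\gamma^T$ is a gauge transformation at $T$. Rescaling $p_i$ by $\lambda$ is the gauge transformation $a_i\mapsto a_i/\lambda$, $b_i\mapsto\lambda b_i$. Applying an element of $SL_2(\C)$ to all the $p_i$ changes nothing.

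The next three lemmas show that there are no other solutions. Throughout, $\psi$ is an arbitrary pure spinor with $f_\psi=g$. We first extract a configuration of points.

\begin{lemma}\label{lm:points}
After a gauge transformation, $\psi$ has the form (\ref{eqn:normal}), where $p_1,\dots,p_n$ are pairwise independent and $p_T=0$ for every label $T$. In addition, $\omega$ has no terms $a_ia_j$, $i,j\in[n]$, and no terms $a_Tb_T$, $T\in\cL$.
\end{lemma}

\begin{proof}
For $t\in\C^{\cL}$, let $\psi^{(t)}=\tau(t)\psi$, where only the labels are translated. Its polynomial is $g(y,t)+g(y,w)$, so $Q(\psi^{(t)})$ equals $\sum_Tt_Tq^T$, padded with zeros. Choose $t^*$ with $g(y,t^*)=\sum_{i<j}y_iy_j$. Then $Q(\psi^{(t^*)})$ has rank $n>6$. By Lemma \ref{lm:order}, we may assume that $\psi^{(t^*)}$ has the form (\ref{eqn:normal}). Equation (\ref{eqn:two}), applied to this spinor, gives $[ij]\ne0$ and $\gamma_{ij}\ne0$ for all distinct $i,j\in[n]$.

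Suppose that $p_T\ne0$ for some label $T$. The set $I=\{i\in[n]:[iT]\ne0\}$ omits at most one point. There is no term $y_iw_T$, so $\gamma_{iT}=0$ for $i\in I$, and Equation (\ref{eqn:three}) becomes
$$q^T_{ij}=\gamma_{ij}\,\langle\mu_T\rangle_{ijT}\qquad\text{for all distinct }i,j\in I.$$
By Lemma \ref{lm:relation}, the relation $q^T_{ij}=0$ is transitive on $I$. Since $3\le|T|\le n-2$, there are distinct $i,j\in I\cap T$ and some $l\in I\setminus T$. Then $q^T_{il}=q^T_{lj}=0$ and $q^T_{ij}\ne0$, a contradiction. Hence $p_T=0$ for all labels.

What remains is to pass from $t^*$ to $0$. The forms $\eta_1,\eta_2$ involve no label generators, so they commute with translations of the labels and annihilate every $\psi^{(t)}$. Thus $\psi^{(t)}$ is a multiple of $\eta$, and its component of degree two is $c(t)\eta$ for some polynomial $c$ with $c(t^*)=1$. If $c(t)=0$, then $\psi^{(t)}$ has order at least four, and $\sum_Tt_Tq^T$ has rank at most six by Lemma \ref{lm:order}.

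The linear map $t\mapsto\sum_Tt_Tq^T$ is onto the symmetric matrices with zero diagonal. Among these, the matrices of rank at most six have codimension at least two, because two disjoint principal minors of order seven are nonzero polynomials in disjoint sets of variables. A nonconstant polynomial vanishes on a hypersurface, so $c$ is identically $1$. Therefore $\psi=\eta e^\omega$ for some $\omega$. The coefficient of $a_Tb_T$ in $\omega$ is the coefficient of $t_T$ in $c$, which is zero. The coefficient of $a_ia_j$ is zero by Equation (\ref{eqn:two}), as $g$ has no quadratic terms.
\end{proof}

\begin{lemma}\label{lm:labels}
The configuration $p$ of Lemma \ref{lm:points} is a realization, and
$$\omega=\omega_0+\sum_{T\in\cL}(a_TA_T+b_TB_T),$$
where $\omega_0$, $A_T$, $B_T$ involve only the generators of points. The parts $\alpha_T,\beta_T$ of $A_T,B_T$ that lie in $\operatorname{span}(a_1,\dots,a_n)$ satisfy $\alpha_T\beta_T=\gamma^T$.
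\end{lemma}

\begin{proof}
By Lemma \ref{lm:points}, $\omega$ has the stated form, up to terms that join two distinct labels. Since $\eta$ involves only $b_1,\dots,b_n$, for any $S\subseteq\cL$ the number $\psi_{\{i,j\}\cup S}$ is $-[ij]$ times the coefficient of $a_ia_j\prod_{T\in S}a_Tb_T$ in $e^\omega$. This coefficient is a signed sum over pairings of the generators, and the pairs $a_ia_j$ and $a_Tb_T$ cannot be used.

Taking $S=\{T\}$ gives $\alpha_T\beta_T=\gamma^T$. By Lemma \ref{lm:planes}, $p$ is a realization, and $\alpha_T,\beta_T,\alpha_{T'},\beta_{T'}$ are linearly independent for $T\ne T'$.

Now take $S=\{T,T'\}$. A usable pairing joins one of $a_i,a_j$ to $T$, joins the other to $T'$, and joins the two remaining generators to each other. As $g$ has no term $y_iy_jw_Tw_{T'}$,
$$\omega(b_T,b_{T'})\,\alpha_T\alpha_{T'}\pm\omega(b_T,a_{T'})\,\alpha_T\beta_{T'}\pm\omega(a_T,b_{T'})\,\beta_T\alpha_{T'}\pm\omega(a_T,a_{T'})\,\beta_T\beta_{T'}=0,$$
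where $\omega(\cdot,\cdot)$ denotes a coefficient of $\omega$. The four two-forms are linearly independent, so all four coefficients vanish.
\end{proof}

\begin{lemma}\label{lm:rigid}
The spinor $\psi$ is gauge equivalent to $\psi^p$.
\end{lemma}

\begin{proof}
By Lemma \ref{lm:labels}, the coefficient of $\prod_{T\in S}a_Tb_T$ in $\psi$ is $\eta e^{\omega_0}\prod_{T\in S}(-A_TB_T)$. Since $(A_TB_T)^2=0$, we have
$$g(y,w)=f_{\eta\exp\Omega(w)}(y),\qquad\Omega(w)=\omega_0-\sum_Tw_TA_TB_T.$$
Decompose $\Omega(w)=\gamma(w)+\sum_l\mu_l(w)a_l+\theta(w)$ as in Section \ref{sec:spinors}. The forms $\mu_l(w)$ and $\theta(w)$ are affine in $w$. The form $\gamma(w)=-\sum_Tw_T\gamma^T$ is linear in $w$, and ranges over all two-forms in $a_1,\dots,a_n$. For each pair $e=\{i,j\}$, $i<j$, fix $w^e$ with $\gamma(w^e)=a_ia_j$. Put
$$\Gamma_{ijl}(w,w')=\gamma_{ij}(w)\langle\mu_l(w')\rangle_{ijl}+\gamma_{jl}(w)\langle\mu_i(w')\rangle_{ijl}+\gamma_{li}(w)\langle\mu_j(w')\rangle_{ijl}.$$
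As $g$ has degree two in $y$, Equation (\ref{eqn:three}) gives $\Gamma_{ijl}(w,w)=0$ for all $w$.

\medskip
\noindent{\bf Step 1:} We may take $\omega_0=0$.
\smallskip

The part of $\Gamma_{ijl}(w,w)$ that is linear in $w$ is $\Gamma_{ijl}(w,0)$. Setting $w=w^{\{i,j\}}$ gives $\langle\mu_l(0)\rangle_{ijl}=0$ for all distinct $i,j,l$. By Lemma \ref{lm:relation}, $\mu_l(0)\equiv0$, so we may take $\mu_l(0)=0$.

Next, let $S$ be a set of four points. With $M(w)=\sum_l\mu_l(w)a_l$, the coefficient of $y^S$ comes from $\eta\,\big(\gamma(w)^2\theta(w)+\gamma(w)M(w)^2\big)/2$. Its part of degree two in $w$ is, up to sign, $\Pf(\gamma_{ij}(w))_{i,j\in S}$ times the coefficient of $\prod_{i\in S}b_i$ in $\eta\theta(0)$. This part vanishes, and the Pfaffian is not identically zero. Hence $\eta\omega_0=\eta\theta(0)=0$, and deleting $\omega_0$ does not change $\psi$.

\medskip
\noindent{\bf Step 2:} After a gauge transformation, $\mu_l(w)\equiv0$ for all $l$ and $w$.
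\smallskip

The function $\Gamma_{ijl}$ is now bilinear, and so
\begin{equation}\label{eqn:polar}
\Gamma_{ijl}(w,w')+\Gamma_{ijl}(w',w)=0.
\end{equation}
Taking $w=w^{\{i,j\}}$ and $w'=w^e$ gives
$$\langle\mu_l(w^e)\rangle_{ijl}=0\qquad\text{whenever }e\not\subseteq\{i,j,l\}.$$
If $l\notin e$, this covers all pairs $\{i,j\}\ne e$, and Lemma \ref{lm:relation} gives $\mu_l(w^e)\equiv0$. If $e=\{m,l\}$, it covers all pairs that avoid $m$, and Lemma \ref{lm:relation} gives $\mu_l(w^e)\equiv s_{ml}\,b_m$ for some scalar $s_{ml}$. Equation (\ref{eqn:polar}) for the triple $\{m,l,l'\}$, with $w=w^{\{m,l\}}$ and $w'=w^{\{m,l'\}}$, now reads
\begin{equation}\label{eqn:shear}
(s_{ml}\pm s_{ml'})\,[ll']=0.
\end{equation}
The gauge transformation $a_m\mapsto a_m+\sigma b_m$ preserves $\eta$, $\gamma(w)$, and the condition $\omega_0=0$. It changes each $s_{ml}$ by $\pm\sigma$, and does not change $s_{m'l}$ for $m'\ne m$. We can thus arrange that, for every $m$, one of the numbers $s_{ml}$ is zero. By Equation (\ref{eqn:shear}) they are then all zero, and $\mu_l(w^e)\equiv0$ for all $l$ and $e$. Finally, Equation (\ref{eqn:polar}) with $w'=w^{\{i,j\}}$ gives $\langle\mu_l(w)\rangle_{ijl}=0$ for arbitrary $w$, and so $\mu_l(w)\equiv0$.

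\medskip
\noindent{\bf Step 3:} $\psi=\psi^p$.
\smallskip

Write $A_T=\alpha_T+\alpha'_T$ and $B_T=\beta_T+\beta'_T$, where $\alpha_T',\beta_T'$ are forms in the $b$'s. By Step 2, $\alpha_T\beta'_T+\alpha'_T\beta_T\equiv0$. Since $\alpha_T$ and $\beta_T$ are independent forms in the $a$'s, we have $\alpha'_T\equiv\beta'_T\equiv0$. Deleting these forms leaves $\psi$ unchanged and produces Equation (\ref{eqn:standard}).
\end{proof}

We can now answer (P2) for the process of a linkage.

\begin{proposition}\label{prop:fiber}
Let $Y$ be the process of a linkage. There is a regular map $\pi:\cK(Y)\to\cR$ whose fibers are exactly the gauge classes, and a regular map $\sigma:\cR\to\cK(Y)$ with $\pi\circ\sigma=\mathrm{id}$. Both are defined over $\Q$. The point $\pi(K)$ can be computed from $K$ by Gaussian elimination, and if $p$ is rational, then the bit size of $\sigma(p)$ is polynomial in that of $p$ and the linkage.
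\end{proposition}

\begin{proof}
Let $K\in\cK(Y)$. By Lemmas \ref{lm:dictionary} and \ref{lm:rigid}, $\psi_K$ is gauge equivalent to $\psi^p/g(\mathbf 1)$ for some realization $p$. The one-forms that annihilate $\psi^p$ are the combinations of $\eta_1$ and $\eta_2$. So, by Lemma \ref{lm:dictionary}, the null space of $J-K$ is two-dimensional. For each point $i$, the null vectors that vanish in both coordinates of $i$ form a line, which corresponds to the annihilator of $p_i$. These $n$ lines form a configuration in a projective line that is projectively equivalent to $p$. Let $\pi(K)$ be its representative in $\cR$.

All ranks in this description are constant on $\cK(Y)$, so $\pi$ is regular and defined over $\Q$. A gauge transformation multiplies the null space by a block diagonal matrix, and does not change $\pi(K)$. Conversely, the gauge class of $\psi^p$ is determined by the projective class of $p$, and hence by $\pi(K)$.

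To define $\sigma$, represent $\infty$ by $(1,0)$ and any other position $u$ by $(u,1)$. Fix two points $i<j$ in each label $T$, and factor
$$\gamma^T=\frac{[ij]}{q^T_{ij}}\,(\partial_{a_i}\gamma^T)(\partial_{a_j}\gamma^T).$$
Then $\psi^p$ is a regular function of $p$, and we let $\sigma(p)$ be the kernel that corresponds to $\psi^p/g(\mathbf 1)$. Each of its entries is a signed sum of at most $2^N$ coefficients of this spinor. If $p$ is rational, these coefficients have a common denominator and numerators of polynomial bit size.
\end{proof}

\begin{theorem}\label{thm:universal}
Let $X\subseteq\C^d$ be the solution set of a system of integer polynomial equations. One can construct in polynomial time a three-point process $Y$ with the following property. There is a Zariski open set $U\subseteq X\times\C$, omitting only finitely many points of each line $\{x\}\times\C$, $x\in X$, and a regular map $\cK(Y)\to U$ whose fibers are exactly the gauge classes. This map has a regular section, and both the map and the section are defined over $\Q$.
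\end{theorem}

\begin{proof}
Reduce the system to degree at most two, take the linkage of Proposition \ref{prop:linkage}, and apply Proposition \ref{prop:fiber} to its process.
\end{proof}

In particular, $Y$ has a kernel over a field $\F\subseteq\C$ if and only if $X$ has a point over $\F$. The equation $x^2+1=0$ gives a process with a complex kernel and no real one. The equation $x^5-x-1=0$ gives a process with a real kernel and no kernel that can be expressed in radicals.

\subsection{Kernels of Full Off-Diagonal Rank}

The kernels above are highly structured, and one might hope to restore uniqueness by a rank hypothesis like that of Loewy. No such hypothesis suffices. We use an identity of Okada \cite{Okada} (see also \cite{IOTZ}). For distinct $z_1,\dots,z_N$ and $u,v\in\C^N$, let $A(u,v)$ be the $N\times N$ skew-symmetric matrix with entries
$$A(u,v)_{i,j}=\frac{(u_j-u_i)(v_j-v_i)}{z_j-z_i},\qquad i\ne j.$$
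For $|S|=2m$, let $D_S(u)$ be the determinant with rows $(1,\dots,z_i^{m-1},u_i,\dots,u_iz_i^{m-1})$, $i\in S$. Then, with a sign that depends only on $m$,
\begin{equation}\label{eqn:okada}
\Pf\big(A(u,v)_{i,j}\big)_{i,j\in S}=\pm\frac{D_S(u)\,D_S(v)}{\prod_{i,j\in S,\,i<j}(z_j-z_i)}.
\end{equation}

\begin{theorem}\label{thm:rank}
For every $N\ge4$, there is a random subset of $[N]$ with two complex kernels $K,K'$ that are not gauge equivalent and satisfy
$$\rank K_{S,[N]\setminus S}=\rank K'_{S,[N]\setminus S}=2\min\{|S|,N-|S|\}\qquad\text{for all }S\subseteq[N].$$
\end{theorem}

\begin{proof}
Let $L$ equal $A(u,v)$ on the rows and columns $a_i$, equal $-A(u',v')$ on the rows and columns $b_i$, and be zero elsewhere. Define $L'$ by exchanging $v$ and $v'$. Then $\Delta_S(L)$ is the product of the Pfaffians of $A(u,v)$ and $A(u',v')$ on $S$, and vanishes if $|S|$ is odd. By Equation (\ref{eqn:okada}), $\Delta_S(L)=\Delta_S(L')$ for all $S$.

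If $u,v,u',v'$ all equal the indicator vector of $S$, then $L_{S,[N]\setminus S}$ and $L'_{S,[N]\setminus S}$ are direct sums of two Cauchy matrices, and have full rank. If $u=v'$ is the indicator of $\{1,3\}$ and $u'=v$ is that of $\{1,4\}$, then $L_{\{1,2\},\{3,4\}}$ is zero, while $L'_{\{1,2\},\{3,4\}}$ has exactly one nonzero entry in each row and column. The determinant of this submatrix is gauge invariant. So, on a nonempty Zariski open set of parameters, $L$ and $L'$ are inequivalent and all their off-diagonal submatrices have full rank.

The parameters with $z$ real, $u'=\bar u$, and $v'=\bar v$ are Zariski dense, so we may choose them in this set. Then $\Delta_S(L)\ge0$, and $P(Y=S)=\Delta_S(L)/\Pf(J+L)$ defines a random set. Its kernels include $K=J+(J+L)^{-1}$ and $K'=J+(J+L')^{-1}$ \cite{BR}. These are inequivalent, because $K'=DKD^T$ would give $L'=D^{-T}LD^{-1}$. The ranks are as claimed, since an invertible matrix and its inverse have off-diagonal submatrices of equal rank.
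\end{proof}

\section{The Complexity of Recovering a Kernel from its Principal Pfaffians}\label{sec:hard}

We now turn to (P1) and (P3). The input is the list of probabilities of a three-point process. Every principal Pfaffian, and every value of $g_Y$, can be computed from this list in polynomial time, so oracle access to them gives no further help. For a field $\F\subseteq\C$, let \textsc{Feas}$(\F)$ be the problem of deciding whether a system of integer polynomial equations has a solution over $\F$. It is NP-hard for every $\F$, and \textsc{Feas}$(\R)$ is complete for the existential theory of the reals.

We need two known results. First, the Pfaffian has division-free arithmetic circuits that can be constructed in polynomial time \cite{MSV}. Second, the Witness Theorem of Blum, Cucker, Shub, and Smale \cite[Chapter 7]{BCSS} gives the following. From a circuit for an integer polynomial $F(z,x)$, one can construct in polynomial time circuits for integer polynomial maps $x^{(1)}(z),\dots,x^{(s)}(z)$ such that $F(z,\cdot)$ is the zero polynomial if and only if $F(z,x^{(r)}(z))=0$ for all $r$. This is proved for algebraic $z$, and extends to complex $z$ by the Nullstellensatz.

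\begin{theorem}\label{thm:hard}
Let $\F$ be a subfield of $\C$.
\begin{itemize}
\item Deciding whether a three-point process has a kernel over $\F$ is equivalent to \textsc{Feas}$(\F)$ under polynomial-time many-one reductions.
\item It is NP-hard to find a rational kernel of a three-point process that is promised to have one of polynomial bit size. If, in addition, $\cK(Y)$ is promised to be a single gauge class, the problem still has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:universal} reduces \textsc{Feas}$(\F)$ to the existence of a kernel. Conversely, $K$ is a kernel of $Y$ if and only if
$$\Pf\Big(K+\bigoplus_{i\in V}x_iJ_0\Big)-\sum_{|S|\le3}P(S\subseteq Y)\,x^{V\setminus S}$$
is the zero polynomial in $x$. After clearing denominators, the two results above turn this condition into polynomially many equations in the entries of $K$, each given by a circuit. Adding a variable for each gate of these circuits gives an instance of \textsc{Feas}$(\F)$.

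For the second part, take a Boolean formula. Using one variable for each input and each connective, write quadratic equations whose solution set $X\subseteq\{0,1\}^d$ is in bijection with the satisfying assignments. By Propositions \ref{prop:linkage} and \ref{prop:fiber}, we obtain a process $Y$ whose gauge classes are in bijection with $X$. Each class contains a rational kernel of polynomial bit size, and any kernel $K$ yields the satisfying assignment $\pi(K)$ in polynomial time. This proves NP-hardness. If the formula has exactly one satisfying assignment, then $\cK(Y)$ is a single class, and the last claim follows from the theorem of Valiant and Vazirani \cite{VV}.
\end{proof}

Since $\pi(K)$ is found by linear algebra, the second part also holds if the algorithm may return a kernel over an explicitly presented number field.

In \cite{ACGGRS}, the recovery of a matrix is phrased as learning a representation $\det(A_0+\sum_iy_iA_i)$ in which $A_1,\dots,A_N$ have rank one. The Pfaffian counterpart is a representation $\Pf(A_0+\sum_iy_iA_i)$ by skew-symmetric matrices of any size, in which $A_1,\dots,A_N$ have rank at most two. These are the polynomials of linear matroid parity.

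\begin{corollary}\label{cor:symbolic}
Deciding whether an explicitly given multiaffine cubic with rational coefficients has such a Pfaffian representation over $\F$ is at least as hard as \textsc{Feas}$(\F)$. Finding a rational representation is NP-hard, even if one of polynomial size is promised to exist.
\end{corollary}

\begin{proof}
It suffices to convert between kernels of $Y$ and representations of $g_Y$. Write $A_i=u_iv_i^T-v_iu_i^T$, and let $W$ have columns $u_1,v_1,\dots,u_N,v_N$. For invertible skew-symmetric $M$,
$$\Pf\Big(M+\sum_ix_iA_i\Big)=\Pf(M)\sum_{S\subseteq V}\Delta_S(-W^TM^{-1}W)\,x^S.$$
Indeed, the squares of the two sides agree by the matrix determinant lemma, and the two sides agree at $x=0$. Given a representation of $g_Y$, the matrix $M=A_0+\sum_iA_i$ has Pfaffian $g_Y(\mathbf 1)=1$, and so $-W^TM^{-1}W$ is a kernel. Given a kernel $K$, take $-M^{-1}=\left(\begin{smallmatrix}K&I\\-I&0\end{smallmatrix}\right)$, $W=\left(\begin{smallmatrix}I\\0\end{smallmatrix}\right)$, and $x=y-\mathbf 1$. This represents $\pm g_Y$, and the sign is corrected by appending a constant $2\times2$ block.
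\end{proof}

We end with an example showing that a limit of Pfaffian processes need not have a kernel. By \cite[Theorem 1]{LS}, this cannot happen for determinantal processes with complex kernels. The example also indicates why approximate recovery is a separate question from the one settled here.

\begin{example}\label{ex:closed}
Let $n=14$ and $t\in\Q\cap[0,1)$. Consider the linkage with two blocks, $\{1,2,3,4,5\}$ and $\{1,2,3,6,7\}$, whose models are
$$(\infty,0,1,2,3)\qquad\text{and}\qquad(\infty,0,1,2+t,4).$$
Let $Y_t$ be its process. Its probabilities depend continuously on $t$, and every $p\in\cR$ has $p_4=2$ and $p_6=2+t$. If $t\ne0$, then $\cR$ has a rational point, and $Y_t$ has a rational kernel by Proposition \ref{prop:fiber}. If $t=0$, then the points $4$ and $6$ are forced to coincide, so $\cR$ is empty and $Y_0$ has no complex kernel.
\end{example}

\end{document}
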